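\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\prank}{\mathrm{rank}_{\mathrm{psd}}}
\newcommand{\fro}[1]{\|#1\|_F}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Stronger lower bounds on PSD-rank,\\ and a tight bound for approximations of the identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Wei and de Wolf gave three lower bounds on positive semidefinite rank (PSD-rank) that are computed from the entries of a matrix. We strengthen all three. Their fidelity bound becomes the first member of a family whose $t$-th member can gain a factor of order $t$. Their two POVM bounds acquire an additional term from entries that dominate their column. Both improvements come from lowering the rank of the factors before taking tensor powers. As an application, we show that the least PSD-rank of an $\eps$-approximation of the $n$-by-$n$ identity is $\Theta(\sqrt{\log n}/\eps)$ whenever $1/\sqrt{\log n}\le\eps\le1/2$. This answers a question of Lee, Wei and de Wolf, and in the same range it determines the quantum communication complexity of equality up to an additive constant.
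\end{abstract}

\section{Introduction}

\subsection{Background}

The \emph{PSD-rank} of a nonnegative matrix $A$, written $\prank(A)$, is the least $d$ for which $A(i,j)=\Tr(E_iF_j)$ with $d$-by-$d$ positive semidefinite matrices $E_i,F_j$. It measures the size of semidefinite lifts of polytopes, as well as the quantum communication needed to compute a function in expectation \cite{GPT13,FMP12}.

For the slack matrices of some hard optimization problems, very strong lower bounds are now known. Lee, Raghavendra and Steurer \cite{LRS15} proved the first superpolynomial ones, and recent preprints prove exponential ones \cite{Ope26,KL26}. These arguments exploit the special structure of the matrices involved. Far fewer inequalities apply to an arbitrary matrix. Two elementary ones are $B_1=\sqrt{\rank}$ and a mutual information bound $B_2$. Lee, Wei and de Wolf \cite{LWW17} added three more: a bound $B_3$ from the fidelities between columns, a bound $B_4$ from the row maxima, and a refinement $B_5$ of $B_4$. The fidelity bound was later adapted to dimension testing \cite{SVW16}, and Gribling, de Laat and Laurent \cite{GLL19} gave a semidefinite hierarchy whose limit is at least $B_4$. Riazanov and Vyalyi \cite{RV17} showed that $B_2,\ldots,B_5$ are at most polynomial in the rank and the logarithm of the matrix size.

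These tools do not settle even one of the simplest cases. Call an $n$-by-$n$ matrix an \emph{$\eps$-approximation of the identity} if its diagonal entries equal $1$ and all others lie in $[0,\eps]$. By inserting Alon's rank bound \cite{Alo09} into $B_1$, Lee, Wei and de Wolf showed that its PSD-rank is
\begin{equation}\label{eq:old}
\Omega\left(\frac{\sqrt{\log n}}{\eps\sqrt{\log(1/\eps)}}\right)
\qquad\text{for }\frac1{2\sqrt n}\le\eps\le\frac14,
\end{equation}
and they left open whether this is tight. Lalonde, Mande and de Wolf \cite{LMW21} constructed approximations of PSD-rank $O(\sqrt{\log n}/\eps)$, and listed the remaining logarithmic gap as an open problem. The same gap occurs for the ordinary rank. There it is tied to the long-standing problem of finding the best rate of $\eps$-biased codes \cite{Alo09}.

\subsection{Our results}

We give two new lower bounds, $B_6$ and $B_7$. For every stochastic matrix $P$ they satisfy
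\[
\prank(P)\ge B_6(P)\ge B_3(P)\qquad\text{and}\qquad\prank(P)\ge B_7(P)\ge B_5(P)\ge B_4(P).
\]

The bound $B_3$ is $1/\Ex[F^2]$, where $F$ is the fidelity between two independent random columns. The bound $B_6$ uses all even moments of $F$ (Theorem~\ref{thm:moments}). In particular it gives, for every $t\ge1$,
\[
\prank(P)\ \ge\ t\left(\frac{1}{12\,\Ex[F^{2t}]^{1/t}}-1\right).
\]
For each $t$ this is optimal up to the constant. There are positive matrices on which $B_6$ is tight up to a constant factor, while $B_1$ is quadratically smaller and $B_2,\ldots,B_5$ are $O(1)$, even after rescaling.

The bound $B_7$ adds to $B_5$ a contribution from entries that are much larger than the rest of their column (Theorem~\ref{thm:peaks}). It yields our main application (Theorem~\ref{thm:identity}): for $1/\sqrt{\log n}\le\eps\le1/2$, the least PSD-rank of an $\eps$-approximation of the identity is
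\[
\Theta\left(\frac{\sqrt{\log n}}{\eps}\right).
\]
Thus (\ref{eq:old}) is not tight, and the construction of \cite{LMW21} is optimal in this range. It follows that testing two $\ell$-bit strings for equality with error $\eps\ge\ell^{-1/2}$ takes $\log(\sqrt\ell/\eps)\pm O(1)$ qubits. We also find the PSD-rank of every shifted slack matrix of the cube, up to a constant factor.

Our results have three limits. For $\eps$ much smaller than $1/\sqrt{\log n}$, a gap of order $\sqrt{\log(1/(\eps^2\log n))}$ remains for the identity. We do not improve Alon's bound on the ordinary rank. Nor do we obtain bounds that are superpolynomial in the rank.

Several ingredients have precedents. Taking tensor powers and counting dimensions in the symmetric subspace is the method of Welch \cite{Wel74} and Alon \cite{Alo09}. Gaussian rank reduction is a standard tool in semidefinite programming \cite{SYZ08,Bar14}. Atif, Pradhan and Winter \cite{APW23} used low-rank approximations of states to bound identification codes with a single measurement. Regret bounds for learning quantum states, such as \cite{TCL23}, constrain the statistics of a repeated measurement in a different way. Finally, the proof of $B_7$ is modelled on the ``own subset'' argument for cover-free families \cite{EFF85,Ruz94}.

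\section{Preliminaries}

We write $\log$ for the binary logarithm and $\ln$ for the natural one. The Schatten norm $\|M\|_p$ is the $\ell_p$-norm of the singular values of $M$, and $\fro M=\|M\|_2$. Since $t!\ge e(t/e)^t$, all positive integers $D,t$ satisfy
\begin{equation}\label{eq:binom}
\binom{D+t-1}{t}\le\frac1e\Big(e\Big(1+\frac Dt\Big)\Big)^t .
\end{equation}

\subsection{PSD-rank}

Factors are complex Hermitian throughout, so our lower bounds also hold for real factorizations. Transposing a matrix, or multiplying its rows and columns by positive numbers, preserves its PSD-rank. A nonnegative matrix $P$ is \emph{stochastic} if each column $P_j$ sums to one. A bound defined for stochastic matrices is applied to any other matrix after deleting zero columns and normalizing the rest.

The \emph{fidelity} of two probability distributions is $F(p,p')=\sum_i\sqrt{p_ip'_i}$. It is multiplicative on product distributions. For a distribution $q$ on the columns of a stochastic matrix $P$, put
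\[
\Phi_t(P,q)=\sum_{j,k}q_jq_kF(P_j,P_k)^{2t}.
\]

\begin{definition}[\cite{LWW17}]
For a stochastic matrix $P$, let $B_1(P)=\sqrt{\rank(P)}$ and
\[
B_3(P)=\max_q\frac1{\Phi_1(P,q)},\qquad B_4(P)=\sum_i\max_jP(i,j),\qquad B_5(P)=\sum_ib_i,
\]
where $b_i=\max_q\sum_jq_jP(i,j)/\sqrt{\Phi_1(P,q)}$. For a matrix scaled to be a joint distribution, $\log B_2$ is the mutual information between row and column.
\end{definition}

Taking $q$ to be a point mass shows that $b_i\ge\max_jP(i,j)$, so $B_5\ge B_4$.

\begin{fact}[\cite{GPT13,LWW17}]
Each of $B_1,\ldots,B_5$ is at most the PSD-rank.
\end{fact}

\subsection{Quantum background}

A \emph{state} is a positive semidefinite matrix of trace one, and a \emph{POVM} is a family of positive semidefinite matrices whose sum is $I$. The next fact combines the normal form in Section~4.1 of \cite{LWW17} with the inequality that proves $B_5$ in their Section~4.4.

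\begin{fact}[\cite{LWW17}]\label{ft:normal}
If $P$ is stochastic and $\prank(P)=d$, then $P(i,j)=\Tr(E_i\rho_j)$ for a POVM $\{E_i\}$ and states $\rho_j$ on $\C^d$. In any such factorization, $\Tr(E_i)\ge b_i$ for all $i$.
\end{fact}

Tensor powers are cheap when the factors on one side have low rank, by the following standard observation.

\begin{lemma}\label{lem:sym}
Let $X_j$ and $Y_{a,s}$ be $d$-by-$d$ positive semidefinite matrices, with $\rank(X_j)\le w$ for all $j$. For $t\ge0$, the matrix $M(a,j)=\prod_{s=1}^t\Tr(Y_{a,s}X_j)$ has PSD-rank at most $\binom{dw+t-1}{t}$.
\end{lemma}

\begin{proof}
Purify $X_j$ to a vector $v_j\in\C^d\otimes\C^w$, so that $\Tr(YX_j)=v_j^*(Y\otimes I)v_j$ for every $Y$. Then $M$ has the factors $\bigotimes_s(Y_{a,s}\otimes I)$ and $(v_jv_j^*)^{\otimes t}$. The latter are supported on the symmetric subspace of $(\C^{dw})^{\otimes t}$, which has the stated dimension. Compress all factors to that subspace.
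\end{proof}

\section{Some properties of PSD-factorizations}

The factors of an optimal factorization may have rank close to $d$. In that case Lemma~\ref{lem:sym} sees $d^2$ parameters, just as the rank bound does. This section gives two ways of lowering the rank, each with a lemma that tolerates the resulting error.

\subsection{Rounding a state}

\begin{lemma}\label{lem:round}
Let $\{E_i\}$ be a POVM, $\rho$ a state and $w$ a positive integer. There is a state $\sigma$ of rank at most $w$ such that the distributions $p_i=\Tr(E_i\rho)$ and $p'_i=\Tr(E_i\sigma)$ satisfy $F(p,p')^2\ge w/(w+1)$.
\end{lemma}

\begin{proof}
Let $g_a=\sqrt\rho\,z_a$ for independent standard complex Gaussian vectors $z_1,\ldots,z_w$, and let $W=\frac1w\sum_ag_ag_a^*$. For every positive semidefinite $E$,
\begin{equation}\label{eq:var}
\Ex\,\Tr(EW)=\Tr(E\rho),\qquad
\mathrm{Var}\,\Tr(EW)=\frac{\Tr((\sqrt\rho E\sqrt\rho)^2)}{w}\le\frac{\Tr(E\rho)^2}{w}.
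\end{equation}
So if $p_i>0$, then $Z_i=\Tr(E_iW)/p_i$ has mean $1$ and second moment at most $1+1/w$. H\"older's inequality gives $1\le(\Ex\sqrt{Z_i})^{2/3}(\Ex Z_i^2)^{1/3}$, hence $\Ex\sqrt{Z_i}\ge\kappa:=\sqrt{w/(w+1)}$. Using $\Ex\,\Tr(W)=1$, we get
\[
\Ex\sum_i\sqrt{p_i\Tr(E_iW)}\ \ge\ \kappa\ \ge\ \kappa\,\Ex\sqrt{\Tr(W)}.
\]
Since $W\ne0$ almost surely, some nonzero outcome satisfies $\sum_i\sqrt{p_i\Tr(E_iW)}\ge\kappa\sqrt{\Tr(W)}$. Take $\sigma=W/\Tr(W)$.
\end{proof}

Rounding may greatly increase a small fidelity between two columns. The next lemma avoids having to control this: it bounds the PSD-rank of the rounded matrix using the fidelities of the original one.

\begin{lemma}\label{lem:robust}
Let $Q,Q'$ be stochastic matrices of the same shape, with $F(Q_j,Q'_j)\ge\kappa\ge0$ for all $j$. Then $\prank(Q')\,\Phi_1(Q,q)\ge\kappa^4$ for every distribution $q$.
\end{lemma}

\begin{proof}
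Let $Q'(i,j)=\Tr(E_iF_j)$ be a factorization of size $D=\prank(Q')$. The matrices $X_{ij}=\sqrt{E_i}\sqrt{F_j}$ satisfy $\fro{X_{ij}}^2=Q'(i,j)$. Define block matrices $N$ and $Y$ by
\[
N_{ij}=\sqrt{q_j}\,X_{ij},\qquad Y_{ij}=\sqrt{q_jQ(i,j)}\,\frac{X_{ij}}{\fro{X_{ij}}},
\]
with $Y_{ij}=0$ if $X_{ij}=0$. The matrix $N$ is a block column times a block row, so its rank is at most $D$. As $\fro N=1$, this gives $\|N\|_{4/3}\le D^{1/4}$. Next,
\[
\|Y\|_4^4=\fro{Y^*Y}^2=\sum_{j,k}\Big\|\sum_iY_{ij}^*Y_{ik}\Big\|_F^2
\le\sum_{j,k}\Big(\sum_i\fro{Y_{ij}}\fro{Y_{ik}}\Big)^2\le\Phi_1(Q,q).
\]
H\"older's inequality for Schatten norms now yields
\[
\kappa\le\sum_jq_jF(Q_j,Q'_j)=\Tr(Y^*N)\le\|Y\|_4\|N\|_{4/3}\le\big(D\,\Phi_1(Q,q)\big)^{1/4}.\qedhere
\]
\end{proof}

\subsection{Trimming a POVM element}

Our second operation replaces a factor by a smaller one in the semidefinite order. Hence no entry of the matrix increases. One chosen entry keeps a guaranteed share of its value.

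\begin{lemma}\label{lem:trim}
Let $E$ be positive semidefinite, let $\rho$ be a state with $a=\Tr(E\rho)>0$, and let $w$ be a positive integer. There is a matrix $E'$ of rank at most $w$ with $0\preceq E'\preceq E$ and
\[
\Tr(E'\rho)\ge\min\left\{\frac a2,\ \frac{wa^2}{\Tr(E)}\right\}.
\]
\end{lemma}

\begin{proof}
If $w$ is at least the dimension, take $E'=E$. Otherwise write $E=\sum_k\lambda_ku_ku_k^*$ in an orthonormal eigenbasis, ordered so that the numbers $x_k=\lambda_ku_k^*\rho u_k$ are nonincreasing. Then $\sum_kx_k=a$, and Cauchy--Schwarz gives $\sum_k\sqrt{x_k}\le h:=\sqrt{\Tr(E)}$. Let $E'$ be the sum of the first $w$ terms of $E$. Put $s=\Tr(E'\rho)=x_1+\cdots+x_w$ and $y=\sqrt{x_w}$. Then
\begin{equation}\label{eq:tail}
a-s=\sum_{k>w}x_k\le y\sum_{k>w}\sqrt{x_k}\le y(h-wy).
\end{equation}
If $h^2\le2wa$, the right side is at most $h^2/(4w)\le a/2$, so $s\ge a/2$.

Now let $h^2>2wa$, and suppose that $s<wa^2/h^2$. Then $z=\sqrt{s/w}$ satisfies $y\le z<a/h<h/(2w)$. The function $y\mapsto y(h-wy)$ increases on $[0,h/(2w)]$, so (\ref{eq:tail}) gives $a-s\le z(h-wz)=zh-s<a-s$. This is a contradiction.
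\end{proof}

We will combine trimming with the following packing bound.

\begin{lemma}\label{lem:pack}
Let $0<\delta\le1/8$. Let $X_1,\ldots,X_K,Y_1,\ldots,Y_K$ be $d$-by-$d$ positive semidefinite matrices with $\rank(X_i)\le w$. Suppose that $\Tr(X_iY_i)>0$ for all $i$, and that $\Tr(X_lY_i)\le\delta\,\Tr(X_iY_i)$ whenever $l\ne i$. Then $K\le\delta^{-\lceil5\delta dw\rceil}$.
\end{lemma}

\begin{proof}
Put $t=\lceil5\delta dw\rceil$ and $D=\binom{dw+t-1}{t}$. By (\ref{eq:binom}),
\[
D\delta^t\le\frac1e\Big(e\delta+\frac{e\delta dw}{t}\Big)^t\le\frac1e\Big(\frac e8+\frac e5\Big)^t\le\frac12 .
\]
The matrix $M(l,i)=\Tr(X_lY_i)^t$ has PSD-rank at most $D$, by Lemma~\ref{lem:sym} applied to its transpose. Once its columns are normalized, every diagonal entry is at least $1/(1+K\delta^t)$. The bound $B_4$ therefore gives $K\le D(1+K\delta^t)\le D+K/2$. Hence $K\le2D\le\delta^{-t}$.
\end{proof}

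\section{Two new lower bounds for PSD-rank}

Each new bound is the least integer that passes a family of explicit tests. Every test is monotone in that integer, so a single failed test certifies a lower bound.

\subsection{A lower bound based on higher moments of the fidelity}

\begin{definition}
For a stochastic matrix $P$, let $B_6(P)$ be the least positive integer $r$ such that
\begin{equation}\label{eq:B6}
r\binom{rw+t-2}{t-1}\Big(1+\frac1w\Big)^{2(t-1)}\ \ge\ \frac1{\Phi_t(P,q)}
\end{equation}
for all positive integers $t,w$ and all distributions $q$.
\end{definition}

\begin{theorem}\label{thm:moments}
$\prank(P)\ge B_6(P)\ge B_3(P)$.
\end{theorem}

\begin{proof}
The second inequality is the case $t=1$ of (\ref{eq:B6}). For the first, let $d=\prank(P)$, take the factorization of Fact~\ref{ft:normal}, and fix $t,w,q$. Lemma~\ref{lem:round} turns each $\rho_j$ into a state $\sigma_j$ of rank at most $w$. Consider the stochastic matrices
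\[
Q\big((i_1,\ldots,i_t),j\big)=\prod_{s=1}^tP(i_s,j),\qquad
Q'\big((i_1,\ldots,i_t),j\big)=P(i_1,j)\prod_{s=2}^t\Tr(E_{i_s}\sigma_j).
\]
Multiplicativity of the fidelity gives $\Phi_1(Q,q)=\Phi_t(P,q)$ and $F(Q_j,Q'_j)^2\ge(w/(w+1))^{t-1}$. Tensoring the factorization of $P$ with the one that Lemma~\ref{lem:sym} provides for the last $t-1$ terms, we get
\[
\prank(Q')\le d\binom{dw+t-2}{t-1}.
\]
Lemma~\ref{lem:robust} now shows that (\ref{eq:B6}) holds with $r=d$.
\end{proof}

The choice $w=1$ has a convenient closed form.

\begin{corollary}\label{cor:closed}
For all $t\ge1$ and all $q$, we have $\prank(P)\ge B_6(P)\ge t\big(\tfrac1{12}\Phi_t(P,q)^{-1/t}-1\big)$.
\end{corollary}

\begin{proof}
Let $r=B_6(P)$. We have $r\binom{r+t-2}{t-1}\le t\binom{r+t-1}{t}$. So (\ref{eq:B6}) and (\ref{eq:binom}) give
\[
\frac1{\Phi_t(P,q)}\le\frac t{4e}\Big(4e\Big(1+\frac rt\Big)\Big)^t\le\Big(12\Big(1+\frac rt\Big)\Big)^t,
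\]
where the last step uses $t/(4e)\le1.1^t$ and $4.4e<12$.
\end{proof}

\subsection{A lower bound based on peaks}

Let $P$ be stochastic. Let $s(i,j)=\max_{l\ne i}P(l,j)$ be the largest of the other entries in column $j$, taken to be $0$ if there is only one row. We call $(i,j)$ a \emph{$\delta$-peak} if $s(i,j)\le\delta P(i,j)/2$, and we set
\[
\gamma_i(\delta)=\max\left\{\frac{P(i,j)^2}{s(i,j)}\ :\ (i,j)\text{ is a $\delta$-peak}\right\}.
\]
The maximum is $0$ if row $i$ has no $\delta$-peak, and a quotient with $s(i,j)=0$ is $\infty$.

\begin{definition}
For a stochastic matrix $P$, let $B_7(P)$ be the least positive integer $r$ with the following property. For every $\delta\in(0,1/8]$ and every positive integer $w$, there is a set $S$ of rows such that
\begin{equation}\label{eq:B7}
|S|\le\delta^{-\lceil5\delta rw\rceil}
\qquad\text{and}\qquad
r\ \ge\ \sum_{i\in S}b_i+\sum_{i\notin S}\max\{b_i,\ \delta w\gamma_i(\delta)\}.
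\end{equation}
\end{definition}

The best $S$ is found by sorting the rows according to $\delta w\gamma_i(\delta)-b_i$.

\begin{theorem}\label{thm:peaks}
$\prank(P)\ge B_7(P)\ge B_5(P)$. More precisely, $r=\prank(P)$ has the property above.
\end{theorem}

\begin{proof}
The sum in (\ref{eq:B7}) is at least $B_5(P)$, which proves the second inequality. Let $d=\prank(P)$, take the factorization of Fact~\ref{ft:normal}, and fix $\delta,w$. Define
\[
S=\{i:\Tr(E_i)<\delta w\gamma_i(\delta)\}.
\]
Since $d=\sum_i\Tr(E_i)$ and $\Tr(E_i)\ge b_i$, the second condition of (\ref{eq:B7}) holds with $r=d$. It remains to bound $|S|$.

For $i\in S$ we have $\gamma_i(\delta)>0$, so we can choose a $\delta$-peak $(i,j_i)$ attaining $\gamma_i(\delta)$. Write $a=P(i,j_i)>0$ and $s=s(i,j_i)$. The definition of a peak gives $a/2\ge s/\delta$, and the definition of $S$ gives $wa^2/\Tr(E_i)\ge s/\delta$. By Lemma~\ref{lem:trim} there is a matrix $0\preceq E'_i\preceq E_i$ of rank at most $w$ for which $\Tr(E'_i\rho_{j_i})$ is positive and at least $s/\delta$. For distinct $l,i\in S$ it follows that
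\[
\Tr(E'_l\rho_{j_i})\le P(l,j_i)\le s(i,j_i)\le\delta\,\Tr(E'_i\rho_{j_i}).
\]
Lemma~\ref{lem:pack}, with $X_i=E'_i$ and $Y_i=\rho_{j_i}$, gives $|S|\le\delta^{-\lceil5\delta dw\rceil}$.
\end{proof}

Like the bounds of \cite{LWW17}, both $B_6$ and $B_7$ may also be applied after transposing the matrix or rescaling its rows.

\section{Comparisons between the bounds}

Our first example shows that the factor $t$ in Corollary~\ref{cor:closed} is a real gain over $B_3$, and that only the constant can be improved.

\begin{example}
Fix integers $t\ge1$ and $k\ge10$, and let $L=tk$. Index the rows by pairs $(a,c)\in[L]\times[k]$ and the columns by words $y\in[k]^L$. Let the entry be $1/L$ if $y_a=c$, and $0$ otherwise. There are $tk^2$ rows, so the PSD-rank is at most $tk^2$.

The fidelity of two columns is $X/L$, where $X$ counts the positions at which the words agree. For every $q$ its mean is at least $1/k$, so $B_3\le k^2$. For uniform $q$, the variable $X$ is binomial with mean $t$. From $x^{2t}\le(2t/e)^{2t}e^x$ and $\Ex\,e^X\le e^{(e-1)t}$ we get $\Ex X^{2t}\le(2t)^{2t}$, that is, $\Phi_t\le(2/k)^{2t}$. Corollary~\ref{cor:closed} gives $B_6\ge t(k^2/48-1)\ge tk^2/96$.
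\end{example}

The next two examples have no zero entries, so arguments based on the support give nothing. Suppose that any two entries of a positive matrix are within a factor $R$. After rescaling and normalizing, any two entries in the same row are within a factor $R^2$. All fidelities are then at least $1/R$, and so
\begin{equation}\label{eq:flat}
B_2,B_3,B_4\le R^2\qquad\text{and}\qquad B_5\le R^3
\end{equation}
for every rescaling of the matrix or of its transpose.\footnote{The hierarchy of \cite{GLL19} is also at most $R^2$ here. For stochastic $P$ it minimizes $\Lambda(1)$ over certain linear forms $\Lambda$ with $\Lambda(x_iy_j)=P(i,j)$. Among the admissible forms are nonnegative combinations of evaluations at points where $x$ is a probability vector and all $y_j\in[0,1]$. Evaluating at $x=e_i$, $y_j=P(i,j)/a_i$ with weight $a_i=\max_jP(i,j)$ gives $\Lambda(1)=B_4(P)$.}

\begin{example}\label{ex:cube}
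Let $A((i,b),x)=1+bx_i/2$ for $i\in[L]$, $b\in\{\pm1\}$ and $x\in\{\pm1\}^L$. Here $B_1=\sqrt{L+1}$, and $B_2,\ldots,B_5\le27$ by (\ref{eq:flat}). Two columns at Hamming distance $h$ have fidelity $1-(1-\sqrt3/2)h/L\le e^{-h/(8L)}$. For uniform $q$ and $t=4L$ we obtain $\Phi_t\le((1+e^{-1})/2)^L\le e^{-0.35L}$. With $w=80$ we have $(1+1/w)^{2t}\le e^{0.1L}$. So $r=B_6(A)$ satisfies
\[
e^{L/4}\le r\binom{80r+4L}{80r}\le r\Big(e\Big(1+\frac L{20r}\Big)\Big)^{80r}.
\]
This forces $B_6(A)=\Omega(L)$, which is tight because $A$ has $2L$ rows.
\end{example}

The bound $B_7$ can also exceed all five earlier bounds by an arbitrarily large factor.

\begin{example}
Fix $k\ge2^{64}$ and let $L$ grow. Consider codes in $\mathbb Z_k^L$ that are closed under adding the all-one word, and in which distinct words agree in at most $L/32$ positions. Take a maximal one, and let $n$ be its size. Every word agrees with some codeword in more than $L/32$ positions, so $n\ge k^{L/32}/2^L\ge k^{L/64}$.

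For codewords $y,z$, let $A(y,z)$ be $1/k$ plus the fraction of positions where they agree. Then $B_1\le\sqrt{kL+1}$, and $B_2,\ldots,B_5\le(k+1)^3$ by (\ref{eq:flat}). Every column sums to $2n/k$ and every diagonal entry is a $\frac18$-peak, so $\gamma_y(1/8)\ge8k/n$. Apply (\ref{eq:B7}) with $r=B_7(A)$, $\delta=1/8$ and $w=\lceil2r/k\rceil$. Each row outside $S$ contributes at least $2r/n$, so $|S|\ge n/2$. Hence $\ln n=O(r^2/k+r)$. For large $L$ this gives $B_7(A)=\Omega(\sqrt{kL\ln k})$, with an absolute implied constant.
\end{example}

\section{The PSD-rank of specific matrices}

\subsection{Approximations of the identity}

We use the following construction for the upper bound.

\begin{fact}[\cite{LMW21}]\label{ft:upper}
For every positive integer $\ell$ and every $\eps\in(0,1/2)$, there are $2^\ell$ projectors $\Pi_x$ of a common rank $k\ge1$, acting in dimension $O(\sqrt\ell/\eps)$, such that $\Tr(\Pi_x\Pi_y)\le\eps k$ whenever $x\ne y$.
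\end{fact}

The idea of the matching lower bound is as follows. In a factorization of size $d$, most row factors can be trimmed to rank about $\eps^2d$ while the diagonal still dominates by a constant factor. Only about $\eps^2d^2$ parameters per row remain. Tensor powers are then applied at constant error, where the logarithm lost in Alon's argument is itself a constant.

\begin{theorem}\label{thm:identity}
Let $1/n\le\eps\le1/2$. Every $n$-by-$n$ $\eps$-approximation $A$ of the identity satisfies
\[
\prank(A)\ \ge\ \frac1{15\eps}\sqrt{\frac{\ln n}{\ln T}},
\qquad\text{where }T=\max\Big\{8,\ \frac3{\eps^2\ln n}\Big\}.
\]
In particular, if $\eps\ge1/\sqrt{\log n}$ then $\prank(A)\ge\sqrt{\ln n}/(22\eps)$, and the least possible PSD-rank is $\Theta(\sqrt{\log n}/\eps)$.
\end{theorem}

\begin{proof}
Let $d=\prank(A)$. Suppose first that $\eps>1/16$. The rows of $A$ lie in the $\ell_\infty$ unit ball of a real subspace of dimension at most $d^2$, and their pairwise distances are at least $1/2$. Comparing volumes gives $n\le5^{d^2}$. This suffices, because $1/\sqrt{\ln5}>16/(15\sqrt{\ln8})$.

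Now let $\eps\le1/16$. The column sums of $A$ satisfy $c_j\le1+\eps n\le2\eps n$. Let $P(i,j)=A(i,j)/c_j$. The bound $B_4$ gives $\eps d\ge1/2$. Choose
\[
(\delta,w)=
\begin{cases}
(1/8,\ \lceil40\eps^2d\rceil)&\text{if }40\eps^2d\ge1,\\
(5\eps^2d,\ 1)&\text{otherwise.}
\end{cases}
\]
In both cases $2\eps\le\delta\le1/8$ and $5\eps^2d\le\delta w\le10\eps^2d$. Every diagonal entry of $P$ is therefore a $\delta$-peak, and
\[
\gamma_i(\delta)\ge\frac{(1/c_i)^2}{\eps/c_i}\ge\frac1{2\eps^2n},
\qquad\text{so}\qquad\delta w\gamma_i(\delta)\ge\frac{5d}{2n}.
\]
Let $S$ be the set given by Theorem~\ref{thm:peaks} for $r=d$. The second condition in (\ref{eq:B7}) forces $|S|\ge3n/5$. The first condition then gives
\begin{equation}\label{eq:count}
\ln n\le\ln\frac53+(50\eps^2d^2+1)\ln\frac1\delta\le55\,\eps^2d^2\ln\frac1\delta,
\end{equation}
where we used $\eps^2d^2\ge1/4$ and $\ln(5/3)\le\frac14\ln8$.

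The claimed bound follows once we check that $1/\delta\le T$. This is clear if $\delta=1/8$. If $\delta=5\eps^2d$, multiplying (\ref{eq:count}) by $\eps^2$ gives $\eps^2\ln n\le\frac{11}5\delta^2\ln(1/\delta)\le3\delta$, as required.

Finally, if $\eps\ge1/\sqrt{\log n}$ then $\eps^2\ln n\ge\ln2$. So $T=8$, and $15\sqrt{\ln8}<22$. For the upper bound, apply Fact~\ref{ft:upper} with $\ell=\lceil\log n\rceil$ and error $\eps/2$, keep $n$ of the projectors, and take $A(x,y)=\Tr(\Pi_x\Pi_y)/k$.
\end{proof}

Since $\ln T=O(\log(1/\eps))$, the theorem contains (\ref{eq:old}). It is asymptotically stronger whenever $\eps\to0$ and $\eps\ge(\log n)^{-1/2-o(1)}$. Some restriction on $\eps$ is needed for the answer $\sqrt{\log n}/\eps$, because the PSD-rank never exceeds $n$. We do not know how far below $1/\sqrt{\log n}$ that answer remains valid.

\subsection{The equality function}

Let $Q_\eps(\mathrm{EQ}_\ell)$ be the number of qubits that two players must exchange to decide whether their $\ell$-bit inputs are equal, with worst-case error $\eps$. They may interact and use private randomness, but they share neither entanglement nor randomness. The bounds in \cite{LMW21} determine this quantity up to an additive term of order $\log\log(1/\eps)$.

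\begin{corollary}
For $\ell^{-1/2}\le\eps\le1/3$, we have $Q_\eps(\mathrm{EQ}_\ell)=\log(\sqrt\ell/\eps)\pm O(1)$.
\end{corollary}

\begin{proof}
The upper bound is the protocol of \cite{LMW21}: Alice sends $\Pi_x/k$ and Bob measures $\Pi_y$. That paper also shows that a protocol with $c$ qubits and error $\eps$ yields a nonnegative matrix of PSD-rank at most $2^c$ that is entrywise $\eps$-close to the identity of size $n=2^\ell$. Dividing each row by its diagonal entry gives an $\eps'$-approximation with $\eps'=\eps/(1-\eps)$. Since $1/\sqrt{\log n}\le\eps'\le\min\{1/2,\,3\eps/2\}$, Theorem~\ref{thm:identity} gives $2^c=\Omega(\sqrt\ell/\eps)$.
\end{proof}

\subsection{Shifted slack matrices of the cube}

For $0<\theta\le1$, let $C_\theta((i,b),x)=1+\theta bx_i$, with the same index sets as in Example~\ref{ex:cube}. Its entries are the slacks of the vertices of $[-\theta,\theta]^L$ in the facets of $[-1,1]^L$. To get the exact dependence on $\theta$, we combine Gaussian rounding with a count of sign patterns.

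\begin{fact}[\cite{War68}]\label{ft:warren}
If $L\ge v$, then $L$ real polynomials of degree at most $2$ in $v$ variables attain at most $(8eL/v)^v$ sign patterns in $\{\pm1\}^L$.
\end{fact}

\begin{theorem}
$\prank(C_\theta)=\Theta(\theta^2L+\sqrt L)$, uniformly in $L$ and $\theta$.
\end{theorem}

\begin{proof}
The rank of $C_\theta$ is $L+1$, so $B_1$ supplies the term $\sqrt L$ in the lower bound. For the other term, let $\{E_{i,b}\},\{F_x\}$ be a factorization of size $d$, and put $w=\lceil32/\theta^2\rceil$. The functions
\[
p_i(g_1,\ldots,g_w)=\sum_{a=1}^wg_a^*(E_{i,+1}-E_{i,-1})g_a,\qquad i\in[L],
\]
are real quadratic polynomials in $v=2dw$ real variables.

Fix $x$ and draw the $g_a$ as in Lemma~\ref{lem:round}, with $F_x$ in place of $\rho$. Equation~(\ref{eq:var}) does not need trace one, so $\Tr(E_{i,b}W)$ has mean $1+\theta bx_i$ and variance at most $4/w$. By Chebyshev's inequality, $p_i$ has sign $x_i$ except with probability at most $8/(w\theta^2)\le1/4$. Moreover $p_i$ is a polynomial in Gaussian variables with nonzero mean, so it is almost surely nonzero. Hence every $x$ is within Hamming distance $L/4$ of a sign pattern of $(p_1,\ldots,p_L)$. A ball of that radius has at most $2^Le^{-L/8}$ points, so there are at least $e^{L/8}$ patterns. By Fact~\ref{ft:warren} we have $v=\Omega(L)$, and thus $d=\Omega(\theta^2L)$.

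For the upper bound, let $k=\min\{\lfloor\theta^{-2}\rfloor,\lceil\sqrt L\rceil\}$ and $h=\lceil L/k\rceil$. Label the $L$ coordinates by distinct pairs $(a,c)\in[h]\times[k]$. Fix real orthonormal vectors $f_1,\ldots,f_k$ in dimension $k+1$. Since $\theta^2k\le1$, for each $x$ there are real unit vectors $u_1,\ldots,u_h$ with $\langle u_a,f_c\rangle=\theta x_{(a,c)}$ for every label $(a,c)$. Let $F_x$ be the Gram matrix of $u_1,\ldots,u_h,f_1,\ldots,f_k$, and let
\[
E_{(a,c),b}=\tfrac12(e_a+be_{h+c})(e_a+be_{h+c})^T .
\]
Then $\Tr(E_{(a,c),b}F_x)=1+\theta bx_{(a,c)}$. The size of this factorization is $h+k\le2\theta^2L+2\sqrt L+2$.
\end{proof}

\end{document}
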